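# Sparse Reconstruction with Pixelwise Guarantees under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A compressive recovery defense replaces a corrupted image by a reconstruction from $k$ transform coefficients. Under $\ell_\infty$-norm noise, hard thresholding uses $k$ coefficients but can amplify the pixel error by $\sqrt k$. The modified Dantzig Selector of Dhaliwal and Hambrook controls every pixel but not the number of coefficients. We determine the cost of controlling both, for unitary transforms with entries of size $O(n^{-1/2})$. We give a deterministic polynomial-time algorithm that uses at most $k$ coefficients and comes within a factor $O(\sqrt{\log n})$ of the best $k$-term error in $\ell_\infty$-norm. In $\ell_p$-norm, $2\le p<\infty$, the factor is $O(\sqrt p)$. Unless $\mathrm P=\mathrm{NP}$, both factors are optimal for this class of transforms up to absolute constants. The algorithm also constructs near-best $k$-term trigonometric approximations in $L_p$ with no increase in the number of terms.

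## 2 Introduction

Suppose that an image has $k$ non-zero Fourier coefficients and that an adversary changes each pixel by at most $\eta$. Can we efficiently find another image with $k$ non-zero coefficients that is close to the original at every pixel?

Exhaustive search over supports achieves pixel error $2\eta$. Either requirement alone is also easy to meet: thresholding gives a sparse image, and the corrupted image is already accurate at every pixel. The difficulty is to meet both in polynomial time.

The question arises from the work of Dhaliwal and Hambrook [8], who extend the defense of [4] to $\ell_2$-norm and $\ell_\infty$-norm attacks. They train their classifiers on clean images and their $k$-term reconstructions. They also add a constraint to the Dantzig Selector (DS) [5] to keep each reconstructed pixel near its true value. Their guarantee does not say that the resulting reconstruction is sparse.

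We prove the following.

1. For every $2\le p\le\infty$, one can compute a $k$-sparse reconstruction whose $\ell_p$-norm error is within $O(\sqrt{\min\{p,\log n\}})$ of the best possible.
2. The modified DS can be made to return a $k$-sparse vector. Its coefficient error bound grows by a factor of two, and its pixel error is $O(\sqrt{\log n})\,\eta$.
3. Improving these factors by more than an absolute constant is NP-hard. The upper and lower bounds also match in their dependence on the size of the matrix entries, and on $\lambda$ when $\lambda k$ coefficients are allowed.

Section 3 states the problem and the results and compares them with earlier work. Sections 4 and 5 establish the two lemmas behind the algorithms. Sections 6 and 7 prove the recovery guarantees, Section 8 proves the lower bound, and Section 9 concludes.

### Notation

We write $[n]=\{1,\dots,n\}$ and $\overline S=[n]\setminus S$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. A vector is $k$-sparse if it has at most $k$ non-zero entries. The norm $\|A\|$ of a matrix is its operator norm. Logarithms are to base 2, and $n\ge4$.

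A unitary matrix $F\in\mathbb C^{n\times n}$ is *$c$-flat* if $|F_{ij}|^2\le c/n$ for all $i,j$. Necessarily $c\ge1$. The Fourier and Hadamard matrices are 1-flat, and the two-dimensional cosine transform is 4-flat. For $2\le p\le\infty$ we set
$$q=\min\{p,\log n\},\qquad \gamma=\frac12-\frac1p,\qquad \mu=\Big(\frac cn\Big)^{1/2-1/q}.$$

## 3 Main Results

### 3.1 Compressive Recovery Defense with Sparse Output

As in [4, 8], we observe $y=F\hat x+e$, where $\hat x$ is sparse or compressible and $e$ is chosen by an adversary. The defense computes a vector $x^\#$ and passes the image $Fx^\#$ to a classifier. We require $x^\#$ to be sparse, and we measure the error on the image. The benchmark is
$$\sigma_k(y)_p=\min\{\|y-Fz\|_p: z\text{ is }k\text{-sparse}\}.$$

A bound $\|y-Fx^\#\|_p\le C\sigma_k(y)_p$ gives, by the triangle inequality, the recovery guarantee
$$\|F(x^\#-\hat x)\|_p\le (C+1)\|e\|_p+C\,\sigma_k(F\hat x)_p .$$
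The last term vanishes when $\hat x$ is $k$-sparse.

### 3.2 Results

**Theorem 1 ($\ell_p$-norm Sparse Basis Pursuit).** *Let $F$ be $c$-flat, $y\in\mathbb C^n$, $2\le p\le\infty$ and $1\le k\le K\le n$. The output $x^\#=\mathrm{SBP}(y,F,p,K)$ of Algorithm 2 is $K$-sparse and satisfies*
$$\|y-Fx^\#\|_p\le\Big(1+13\,c^{\gamma}\sqrt{\frac{qk}{K}}\Big)\,\sigma_k(y)_p.\tag{1}$$

The main case is $K=k$, where no additional coefficients are used. The algorithm does not need to know the noise level. For finite $p$ the factor is bounded independently of $n$ and $k$, and the proof carries over to functions on the torus. Below, $\sigma_k(f)_p$ is the error of best approximation of $f$ in $L_p$ by $k$ complex exponentials.

**Corollary 2 (Trigonometric approximation).** *Let $2\le p<\infty$, $f\in L_p(\mathbb T^d)$ and $\epsilon>0$. Algorithm 2 for the trigonometric system, with its convex programs solved to accuracy $\epsilon$, gives a polynomial $G$ with at most $k$ terms such that*
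$$\|f-G\|_{L_p}\le\big(1+\sqrt{30p}\big)\,\sigma_k(f)_p+\epsilon .$$

Next we consider the noise model of [8, Theorem 4], in which the noise is bounded in both domains.

**Theorem 3 ($\ell_\infty$-norm Sparse DS).** *Let $F$ be $c$-flat and $y=F\hat x+e$, where $\hat x$ is $k$-sparse, $\|e\|_\infty\le\eta_1$ and $\|F^*e\|_\infty\le\eta_2$. The output $x^\#=\mathrm{SDS}(y,F,k,\eta_1,\eta_2)$ of Algorithm 3 is $k$-sparse and satisfies*
$$\|x^\#-\hat x\|_2\le12\sqrt k\,\eta_2,\qquad \|F(x^\#-\hat x)\|_\infty\le\big(2+11\sqrt{c\log n}\big)\eta_1.\tag{2}$$

Each algorithm solves at most $n+1$ convex programs and then evaluates $O(n^2)$ norms, so it runs in polynomial time. Theorems 1 and 3 are stated for exact minimizers. Finite precision adds an error that can be made exponentially small.

Our last result shows that the factors are optimal.

**Theorem 4 (Hardness).** *There is an absolute constant $\kappa>0$ with the following property. Fix rational numbers $c\ge16$ and $\lambda\ge1$, and fix $p>2$ rational or $p=\infty$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. Given a rational $c$-flat orthogonal matrix $F$, a vector $y$, an integer $k$ and a number $\eta\ge\sigma_k(y)_p$, find a $\lambda k$-sparse vector $x^\#$ with*
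$$\|y-Fx^\#\|_p\le\kappa\,c^\gamma\sqrt{q/\lambda}\;\eta .$$

Thus, for each fixed $c\geq16$, the best polynomial-time factor with $k$ coefficients is $\Theta(c^{1/2-1/p}\sqrt p)$ for $2<p<\infty$ and $\Theta(\sqrt{c\log n})$ for $p=\infty$. Taking $\eta_2=\sqrt n\,\eta_1$ shows that the pixel bound in (2) is optimal in the same sense. Note that $F$ is part of the input in Theorem 4. We do not prove a lower bound for the Fourier matrix itself.

### 3.3 Comparison to Related Work

For any unitary $F$, the modified DS of [8] has coefficient error at most $6\sqrt k\,\eta_2$ and pixel error at most $2\eta_1$. Theorem 3 adds sparsity when $F$ is flat. For real data the modified DS is a linear program. By Theorem 4, its computed solution therefore cannot always be $O(k)$-sparse unless $\mathrm P=\mathrm{NP}$.

The closest upper bounds come from nonlinear approximation and sparse optimization. Temlyakov [15] showed that thresholding trigonometric coefficients achieves the factor $O(k^{|1/2-1/p|})$ with $k$ terms, and that this is sharp for thresholding. He later showed [16] that the Weak Chebyshev Greedy Algorithm achieves a constant factor for bounded orthogonal systems and $2\le p<\infty$, using $O_p(k\log(k+1))$ terms. For real data, the theorem of Axiotis and Sviridenko [3] can be applied to the sum of the squared normalized $\ell_p$ and $\ell_2$ errors. It gives a constant factor with $O(cpk)$ terms. Both constant-factor guarantees require more than $k$ terms. We know of no earlier efficient method that uses only $k$ terms and achieves a factor independent of $k$ and $n$ for these systems when $2<p<\infty$.

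Several of our tools are standard. The rounding step is Maurey's empirical method [13], in the greedy form studied in [9]. Keeping some coefficients and sparsifying the rest is a familiar way to approximate smoothness classes [7]. Leaving a set of coefficients unpenalized appears in [17]. The new ingredient is Lemma 5, which shows that, for every individual signal, some division of the $k$ coefficients between these two tasks succeeds.

Known hardness results for sparse approximation, such as [6, 11], concern the $\ell_2$-norm and non-orthogonal dictionaries. In that norm the orthonormal case is solved by thresholding. Our reduction uses a linear encoding of Label Cover in the style of [1]. The contrast between flat and Gaussian-like vectors, which supplies our factor $\sqrt p$, also underlies the hardness results for other $\ell_p$ problems in [12].

## 4 Splitting the Coefficient Budget

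Fix $K\le n$ and let $u=F^*y$. Order the indices by decreasing $|u_j|$, breaking ties by a fixed rule. For $0\le m\le K$, let $H_m$ consist of the first $K-m$ indices. We will use the coefficients in $H_m$ freely and approximate all the others with the remaining $m$ terms. The cost of this approximation is measured by
$$\Lambda_m(z)=\frac{\|z_{\overline{H_m}}\|_1}{\sqrt m}\qquad(m\ge1).$$
We set $\Lambda_0(z)=0$ if $z$ is supported in $H_0$, and $\Lambda_0(z)=\infty$ otherwise. Each $\Lambda_m$ is convex.

**Lemma 5.** *Let $u=\hat x+w$, where $\hat x$ is $k$-sparse and $1\le k\le K$.*

*(a) If $K=k$, there is an $m$ with $\Lambda_m(\hat x)\le\min\{\sqrt6\,\|w\|_2,\ 4\sqrt k\,\|w\|_\infty\}$.*

*(b) In general, there is an $m$ with $\Lambda_m(\hat x)\le\sqrt{8k/K}\,\|w\|_2$.*

*Proof.* Relabel the indices so that $H_m=[K-m]$. Let $S$ be a set of size $k$ that contains the support of $\hat x$.

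(a) Put $r(m)=|H_m\setminus S|$. Since $r(k)=0$, there is a smallest $m\ge0$ with $r(m)\le m$. If $m=0$, then $H_0=S$ and $\Lambda_0(\hat x)=0$.

Suppose $m\ge1$ and put $a=|u_{k-m+1}|$. By minimality, $r(m-1)\ge m$. Hence at least $m$ indices $j\notin S$ satisfy $|w_j|=|u_j|\ge a$, and so
$$\sqrt m\,a\le\|w_{\overline S}\|_2,\qquad a\le\|w\|_\infty .$$
The set $S\setminus H_m$ has $m+r(m)\le2m$ elements. Each of them satisfies $|\hat x_j|\le|u_j|+|w_j|\le a+|w_j|$. It follows that $\Lambda_m(\hat x)\le4\sqrt m\,\|w\|_\infty\le 4\sqrt k\,\|w\|_\infty$. By Cauchy–Schwarz we also have
$$\Lambda_m(\hat x)\le\frac{2ma+\sqrt{2m}\,\|w_S\|_2}{\sqrt m}\le2\|w_{\overline S}\|_2+\sqrt2\,\|w_S\|_2\le\sqrt6\,\|w\|_2 .$$

(b) If $K\le4k/3$, regard $\hat x$ as $K$-sparse and apply (a), noting that $6\le8k/K$. Otherwise take $m=K-k\ge K/4$, so that $H=H_m$ indexes the $k$ largest entries of $u$. Since $|S\setminus H|=|H\setminus S|$, we have $\|u_{S\setminus H}\|_2\le\|u_{H\setminus S}\|_2=\|w_{H\setminus S}\|_2$. Therefore
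$$\|\hat x_{S\setminus H}\|_2\le\|w_{H\setminus S}\|_2+\|w_{S\setminus H}\|_2\le\sqrt2\,\|w\|_2 .$$
This gives $\Lambda_m(\hat x)\le\sqrt{2k/m}\,\|w\|_2\le\sqrt{8k/K}\,\|w\|_2$. $\square$

## 5 Greedy Rounding

Every column of a $c$-flat matrix has $\ell_q$-norm at most $\mu$, because $\sum_i|F_{ij}|^q\le(c/n)^{(q-2)/2}$. Since $n^{1/q-1/p}\le2$, Hölder's inequality also gives
$$\mu\|e\|_2\le c^{1/2-1/q}\,n^{1/q-1/p}\,\|e\|_p\le2c^\gamma\|e\|_p\qquad(e\in\mathbb C^n).\tag{3}$$

We control the rounding error in both domains through the potential
$$\Psi(d)=\|d\|_2^2+\frac{\|Fd\|_q^2}{q\mu^2}.$$

> **Algorithm 1: Greedy Rounding, $\mathrm{Round}(v,m)$**
>
> **Input:** $v\in\mathbb C^n$ and an integer $m$, with $m\ge1$ unless $v=0$.
> **Output:** an $m$-sparse vector.
>
> 1. If $v=0$, return $0$.
> 2. For each $j$ with $v_j\ne0$, let $g_j$ be the vector whose only non-zero entry is $\|v\|_1v_j/|v_j|$, in position $j$. Set $d_0=0$.
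> 3. For $i=1,\dots,m$, choose $j$ minimizing $\Psi(d_{i-1}+g_j-v)$ and set $d_i=d_{i-1}+g_j-v$.
> 4. Return $v+d_m/m$, which is the average of the $m$ chosen vectors $g_j$.

**Lemma 6.** *For $m\ge1$ we have $\Psi(\mathrm{Round}(v,m)-v)\le5\|v\|_1^2/m$.*

*Proof.* We first recall the smoothness inequality
$$\mathbb E\|b+h\|_q^2\le\|b\|_q^2+(q-1)\,\mathbb E\|h\|_q^2,\tag{4}$$
valid for a fixed vector $b$ and a random vector $h$ of mean zero. To verify it, fix $h$ and put $G(s)=\|b+sh\|_q^q$ for real $s$. By Hölder's inequality,
$$G''(s)\le q(q-1)\sum_i|b_i+sh_i|^{q-2}|h_i|^2\le q(q-1)\,G(s)^{1-2/q}\|h\|_q^2 .$$
Since $2/q\le1$, we get $(G^{2/q})''\le2(q-1)\|h\|_q^2$ when $G$ has no zero. If $G(s_0)=0$, then $G^{2/q}=(s-s_0)^2\|h\|_q^2$ and the same bound holds. The derivative of $G^{2/q}$ at $0$ is real-linear in $h$, so Taylor's formula and averaging give (4).

Now let $v\neq0$, choose $j$ with probability $|v_j|/\|v\|_1$, and put $h=g_j-v$. Then
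$$\mathbb Eh=0,\qquad \mathbb E\|h\|_2^2\le\|v\|_1^2,\qquad \|Fh\|_q\le2\mu\|v\|_1 .$$
By (4), $\mathbb E\,\Psi(d+h)\le\Psi(d)+5\|v\|_1^2$ for every $d$. The greedy choice does at least as well as this average, so $\Psi(d_m)\le5m\|v\|_1^2$. Dividing by $m^2$ proves the lemma. $\square$

We will use the lemma as follows. If $\Lambda_m(z)<\infty$, then
$$x^\#=z_{H_m}+\mathrm{Round}(z_{\overline{H_m}},m)\tag{5}$$
has at most $(K-m)+m=K$ non-zero entries. Since $\|\cdot\|_p\le\|\cdot\|_q$, Lemma 6 gives
$$\|x^\#-z\|_2\le\sqrt5\,\Lambda_m(z),\qquad\|F(x^\#-z)\|_p\le\sqrt{5q}\,\mu\,\Lambda_m(z).\tag{6}$$
These bounds also hold for $m=0$, where $x^\#=z$.

## 6 Sparse Basis Pursuit

The value of $m$ in Lemma 5 depends on the unknown support, so we try all values. For each one we minimize the residual plus the bound (6) on the rounding error.

> **Algorithm 2: Sparse Basis Pursuit, $\mathrm{SBP}(y,F,p,K)$**
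>
> **Input:** the observation $y$, a $c$-flat matrix $F$, an exponent $p$ and a budget $K$.
> **Output:** a $K$-sparse vector $x^\#$.
>
> 1. Sort $F^*y$ to obtain $H_0,\dots,H_K$.
> 2. Find $m\in\{0,\dots,K\}$ and $z\in\mathbb C^n$ minimizing $\|y-Fz\|_p+\sqrt{5q}\,\mu\,\Lambda_m(z)$.
> 3. Return the vector (5).

**Proof of Theorem 1.** Let $\hat x$ be any $k$-sparse vector and put $e=y-F\hat x$. Then $F^*y=\hat x+w$ with $\|w\|_2=\|e\|_2$. We apply in turn (6), the minimality of $(m,z)$, Lemma 5(b) and (3):
$$
\begin{aligned}
\|y-Fx^\#\|_p&\le\|y-Fz\|_p+\sqrt{5q}\,\mu\,\Lambda_m(z)\\
&\le\|e\|_p+\sqrt{5q}\,\mu\min_{m'}\Lambda_{m'}(\hat x)\\
&\le\|e\|_p+\sqrt{40qk/K}\;\mu\|e\|_2\\
&\le\big(1+2\sqrt{40}\,c^\gamma\sqrt{qk/K}\big)\|e\|_p .
\end{aligned}
$$
Since $2\sqrt{40}<13$, minimizing over $\hat x$ gives (1). $\square$

**Proof of Corollary 2.** Give $\mathbb T^d$ its probability measure. Let $F$ send a finitely supported sequence to the trigonometric polynomial with those coefficients, and let $u$ be the sequence of Fourier coefficients of $f$. Take $K=k$, $q=p$ and $\mu=1$.

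Since $u\in\ell_2$, its $k$ largest entries exist, and the proof of Lemma 5(a) is unchanged. Lemma 6 holds with integrals in place of sums, because each exponential has $L_p$-norm one. For any $k$-sparse $\hat x$ we have
$$\|u-\hat x\|_2=\|f-F\hat x\|_{L_2}\le\|f-F\hat x\|_{L_p}.$$
The preceding proof, with Lemma 5(a) in place of Lemma 5(b), now gives the factor $1+\sqrt{5p}\cdot\sqrt6$. An $\epsilon$-approximate minimizer in step 2 adds $\epsilon$ to the bound. $\square$

## 7 Sparse Dantzig Selector

We keep both constraints of the modified DS in [8], replace its objective by $\Lambda_m$, and round the solution.

> **Algorithm 3: Sparse Dantzig Selector, $\mathrm{SDS}(y,F,k,\eta_1,\eta_2)$**
>
> **Input:** the observation $y$, a $c$-flat matrix $F$, the sparsity $k$ and noise bounds $\eta_1,\eta_2$.
> **Output:** a $k$-sparse vector $x^\#$.
>
> 1. Set $K=k$ and $p=\infty$. Sort $F^*y$ to obtain $H_0,\dots,H_k$.
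> 2. Find $m\in\{0,\dots,k\}$ and $z$ minimizing $\Lambda_m(z)$ subject to $\|y-Fz\|_\infty\le\eta_1$ and $\|F^*(y-Fz)\|_\infty\le\eta_2$.
> 3. Return the vector (5).

**Proof of Theorem 3.** The vector $\hat x$ satisfies both constraints. Lemma 5(a) with $w=F^*e$ therefore gives
$$\Lambda_m(z)\le\min\{\sqrt6\,\|e\|_2,\ 4\sqrt k\,\eta_2\}.$$
Since $z$ also satisfies the constraints, $\|F(z-\hat x)\|_\infty\le2\eta_1$ and $\|z-\hat x\|_\infty\le2\eta_2$. By (6) and (3),
$$\|F(x^\#-\hat x)\|_\infty\le2\eta_1+\sqrt{30q}\,\mu\|e\|_2\le\big(2+2\sqrt{30\,c\log n}\big)\eta_1 .$$

Let $T$ be the union of the supports of $x^\#$ and $\hat x$, so that $|T|\le2k$. Then
$$\|x^\#-\hat x\|_2\le\|(x^\#-z)_T\|_2+\|(z-\hat x)_T\|_2\le\big(4\sqrt5+2\sqrt2\big)\sqrt k\,\eta_2 .$$
As $2\sqrt{30}<11$ and $4\sqrt5+2\sqrt2<12$, we obtain (2). $\square$

## 8 Hardness

We reduce from Label Cover. An instance consists of a regular bipartite multigraph with $s_0$ vertices and edge set $E$, an alphabet $[R]$, and a map $\pi:[R]\to[R]$ for each edge $(v,v')$. A labeling of the vertices satisfies an edge if its map sends the label of $v$ to the label of $v'$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

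**Theorem 7 ([2, 14]; see [10] for regularity).** *For every $\delta>0$ there is a power of two $R$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.*

The usual statement has a biregular graph with sides $V_1,V_2$. To make it regular, replace each left vertex by $|V_2|$ copies, each right vertex by $|V_1|$ copies, and each edge by all edges between the corresponding copies. This preserves the value, as one sees by choosing a random copy of each vertex. The alphabets can be enlarged to a common power of two by duplicating left labels and adding unused right labels.

We encode an instance by linear equations in real variables $x_{v\alpha}$:
$$\sum_\alpha x_{v\alpha}=1\ \text{ for each vertex }v,\qquad \sum_{\alpha:\pi(\alpha)=\beta}x_{v\alpha}-x_{v'\beta}=0\ \text{ for each edge }(v,v')\text{ and }\beta\in[R].\tag{7}$$
The indicator vector of a labeling that satisfies every edge solves (7).

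Each variable will be represented by a *block* of $M$ coefficients $z_{v\alpha i}$, $i\in[M]$. Given $z$, define its block sums and its variation within blocks by
$$x_{v\alpha}=M^{-1/2}\sum_iz_{v\alpha i},\qquad d_{v\alpha i}=z_{v\alpha i}-M^{-1/2}x_{v\alpha}.\tag{8}$$
Writing $z_{v\alpha},d_{v\alpha}\in\mathbb R^M$ for the blocks, we have $\|z_{v\alpha}\|_2^2=x_{v\alpha}^2+\|d_{v\alpha}\|_2^2$. Our first lemma says that a sparse approximate solution of an instance of small value must vary substantially within its blocks.

**Lemma 8.** *Suppose the instance has value at most $(64\lambda)^{-2}$. Let $z$ be real and $2\lambda s_0M$-sparse. If $x$ satisfies each equation in (7) with error at most $1/(4R)$, then $\|d\|_2\ge\frac1{16}\sqrt{s_0/\lambda}$.*

*Proof.* Let $\nu_{v\alpha}$ be the number of non-zero entries of $z_{v\alpha}$. Call $\alpha$ *heavy* at $v$ if $\nu_{v\alpha}>M/2$, and *light* otherwise. There are at most $4\lambda s_0$ heavy pairs $(v,\alpha)$, so at most $s_0/8$ vertices have more than $32\lambda$ heavy labels. Every vertex has degree $2|E|/s_0$, so these vertices meet at most $|E|/4$ edges.

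Call an edge *consistent* if its map sends a heavy label to a heavy label. Give each vertex a uniformly random heavy label, when it has one. Each consistent edge not already counted is satisfied with probability at least $(32\lambda)^{-2}$. The bound on the value shows that there are at most $|E|/4$ such edges. Hence at least $|E|/2$ edges are inconsistent.

Let $\ell(v)$ be the sum of $|x_{v\alpha}|$ over the light labels at $v$, and consider an inconsistent edge $(v,v')$. Every label that maps to a heavy label of $v'$ is light at $v$. Grouping the other labels by their images and using (7), we obtain
$$\frac34\le\sum_\alpha x_{v\alpha}\le\ell(v)+\ell(v')+\frac14 .$$
Summing over the inconsistent edges gives $\sum_v\ell(v)\ge s_0/8$.

By Cauchy–Schwarz, $x_{v\alpha}^2\le(\nu_{v\alpha}/M)(x_{v\alpha}^2+\|d_{v\alpha}\|_2^2)$. For a light label this implies $x_{v\alpha}^2\le(2\nu_{v\alpha}/M)\|d_{v\alpha}\|_2^2$. Therefore
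$$\frac{s_0}8\le\sum_{v,\alpha}\sqrt{2\nu_{v\alpha}/M}\,\|d_{v\alpha}\|_2\le\sqrt{4\lambda s_0}\,\|d\|_2 .\qquad\square$$

From now on, finite sets carry the uniform probability measure. Inner products of functions and the norms $\|\cdot\|_{L_p}$ refer to this measure. Our second lemma completes a bounded orthonormal system by functions that are nearly useless for approximation on the original set.

**Lemma 9.** *Let $|\Omega|$ be a power of 4, let $c\geq4$, and let $0<\delta\le1$. Let $\varphi_1,\dots,\varphi_r$ be orthonormal rational-valued functions on $\Omega$, bounded by $\sqrt c$. There is a set $\Omega'$, whose size is a power of 4 and at most $64cr^2/\delta^2$, with the following property. Regarded as functions on $\Omega\times\Omega'$, the $\varphi_j$ can be completed to an orthonormal basis by rational-valued functions $\psi_l$ such that, pointwise,*
$$|\psi_l|\le2,\qquad|\mathbb E_{\Omega'}\psi_l|\le\delta .$$
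*The construction takes time polynomial in $|\Omega'|$ and the size of the input.*

*Proof.* Let $|\Omega'|$ be the least power of 4 such that $\theta=|\Omega'|^{-1/2}$ satisfies $4\sqrt c\,r\theta\le\delta$. If $J$ is the $4\times4$ all-ones matrix, then $J-2I$ is a Hadamard matrix whose columns have mean $1/2$. Tensor a Hadamard matrix on $\Omega$ with a tensor power of $J-2I$ on $\Omega'$. The columns $h_1,h_2,\dots$ form a $\pm1$-valued orthonormal basis with $|\mathbb E_{\Omega'}h_l|=\theta$. In particular $|\langle\varphi_i,h_l\rangle|\le\theta$. The matrix $C=(\langle\varphi_i,h_j\rangle)_{i,j\le r}$ thus has norm at most $r\theta\le1/2$.

For $h$ in the real span of $\{h_l:l>r\}$, define
$$a=(I+C)^{-1}\big(\langle\varphi_i,h\rangle\big)_{i\le r},\qquad \psi(h)=h-\sum_{j\le r}a_j(\varphi_j+h_j).$$
Then $\langle\varphi_i,\psi(h)\rangle=0$ for every $i$, and
$$\|\psi(h)\|_{L_2}^2=\|h\|_{L_2}^2-2a^T(I+C)a+2\|a\|_2^2+2a^TCa=\|h\|_{L_2}^2 .$$
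So $\psi$ is a linear isometry, and the functions $\psi_l=\psi(h_l)$, $l>r$, complete the basis. For $h=h_l$ we have $\|a\|_1\le\sqrt r\,\|a\|_2\le2r\theta$. Hence $|\psi_l-h_l|\le2r\theta(\sqrt c+1)\le3\sqrt c\,r\theta$, which gives both bounds. $\square$

We can now describe the reduction. The image has three active regions. The first turns variation within blocks into a sum of random signs, which has large $L_p$-norm. The second stores the block sums, and is nearly flat when they encode a labeling. The third turns any violation of (7) into a tall spike.

**Proof of Theorem 4.** Start from an instance of Theorem 7 with $\delta=(64\lambda)^{-2}$, and let $N=\max\{s_0,|E|,R,c,\lambda\}$. Put $t=\lfloor p\rfloor$ if $p<\infty$, and $t=\lceil\log N\rceil$ if $p=\infty$. Take $t$ disjoint copies of the instance, with $s=ts_0$ vertices in total. Write the equations (7) for all the copies as $Ax=b$.

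*Step 1: Isometries.* Let $s'$ be the least power of 4 with $s'\ge s$. Let $Q$ be the least power of 4 that is at least $s'R$ and at least the number of rows of $A$. The entries of $A$ lie in $\{0,\pm1\}$, so $B=Q^{-2}A$ has norm at most $1/Q$. Define
$$T_1=(I-B^TB)(I+B^TB)^{-1},\qquad T_2=2B(I+B^TB)^{-1},\qquad b'=2Q^{-2}(I+BB^T)^{-1}b .$$
We have $T_1^TT_1+T_2^TT_2=I$ and $T_2x-b'=2Q^{-2}(I+BB^T)^{-1}(Ax-b)$. Moreover,
$$\|T_1-I\|\le2Q^{-2},\qquad\|T_2x-b'\|_2\ge Q^{-2}\|Ax-b\|_2,\qquad\|b'\|_2\le1.\tag{9}$$

Let $W$ be an $R\times R$ Hadamard matrix. Define a function $U_1x$ on $[s']\times[R]$ by
$$(U_1x)(v,i)=\sqrt{s'}\sum_\alpha x_{v\alpha}W_{\alpha i}\quad\text{for }v\le s,$$
and by zero for $v>s$. Let $U_2$ pad a vector with zeros to length $Q$ and multiply it by $\sqrt Q$. Both maps are isometries from $\ell_2$ into $L_2$, and both satisfy $\|U_ix\|_\infty\le\sqrt Q\,\|x\|_2$. If $x$ is the indicator vector of a labeling, then $\|U_1x\|_\infty=\sqrt{s'}\le2\sqrt s$.

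For a function $f$ on a set $Z$ and a power of four $D$, let $f^{[D]}$ be the function on $Z\times[D]$ that equals $\sqrt D\,f$ on $Z\times\{1\}$ and zero elsewhere. This operation preserves the $L_2$-norm and multiplies the $L_p$-norm by $D^\gamma$.

*Step 2: The orthonormal system.* Let $D_1$ be the largest power of 4 not exceeding $c/16$, so that $D_1^\gamma\ge c^\gamma/8$. Put
$$\Gamma=\frac{D_1^\gamma}{128}\sqrt{\frac{ts}{\lambda}} .$$
Let $D_2$ be the least power of 4 with $D_2^\gamma\ge4RQ^2\Gamma$. Set
$$M=QD_2,\qquad r=sRM,\qquad k=sM .$$

Let $\xi_1,\dots,\xi_r$ be four-wise independent uniform signs. They can be defined on a set whose size is a power of 2 and at most $(2r)^4$: take one bit of each value of a random polynomial of degree at most three over a field of characteristic 2. Let $\varepsilon_1,\dots,\varepsilon_t$ be independent uniform signs, independent of the $\xi_j$. For $z\in\mathbb R^r$, define $x$ and $d$ by (8) and put
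$$X_g=\sum_{j\text{ in copy }g}d_j\xi_j,\qquad X=\sum_{g=1}^t\varepsilon_gX_g .$$
Consider the three functions
$$X^{[D_1]},\qquad U_1T_1x,\qquad(U_2T_2x)^{[D_2]}.\tag{10}$$

By replicating points, we may assume that their domains have the same size, a power of 4. Let $\Omega$ be the disjoint union of these domains and a fourth set of that size. Define $\Phi z$ to be twice the corresponding function in (10) on each of the first three parts, and zero on the fourth. Define $y$ to be $2(U_2b')^{[D_2]}$ on the third part and zero elsewhere. Then $\|y\|_{L_2}\le1$, and
$$\|\Phi z\|_{L_2}^2=\|d\|_2^2+\|T_1x\|_2^2+\|T_2x\|_2^2=\|z\|_2^2 .$$
Hence the columns $\varphi_1,\dots,\varphi_r$ of $\Phi$ are orthonormal. They are also rational-valued.

If $z$ is a standard basis vector, then $\|d\|_1\le2$ and $\|x\|_2=M^{-1/2}$. The functions in (10) are then bounded by $2\sqrt{D_1}$, $1$ and $1$, respectively. Thus $|\varphi_j|\le4\sqrt{D_1}\le\sqrt c$.

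*Step 3: Instances of value 1.* Use a satisfying labeling in every copy. Let $z$ equal $M^{-1/2}$ on the blocks of the chosen labels and zero elsewhere. Then $z$ is $k$-sparse, $d=0$, $\|x\|_2=\sqrt s$ and $T_2x=b'$. The residual $y-\Phi z$ vanishes outside the second part. By (9),
$$\|y-\Phi z\|_\infty=2\|U_1T_1x\|_\infty\le2\big(2\sqrt s+2Q^{-3/2}\sqrt s\big)\le6\sqrt s.\tag{11}$$

*Step 4: Instances of small value.* We claim that every real $\lambda k$-sparse vector $z$ satisfies
$$\|y-\Phi z\|_{L_p}\ge\Gamma.\tag{12}$$
Since $2\cdot4^{-1/p}\ge1$ and $\|\cdot\|_{L_p}\ge\|\cdot\|_{L_2}$, restricting to the first and third parts gives
$$\|y-\Phi z\|_{L_p}\ge\max\big\{D_1^\gamma\|X\|_{L_p},\ D_2^\gamma\|T_2x-b'\|_2\big\}.$$
If $\|Ax-b\|_\infty>1/(4R)$, the second term is at least $\Gamma$, by (9) and the choice of $D_2$.

Suppose instead that $\|Ax-b\|_\infty\le1/(4R)$. At least $t/2$ copies contain at most $2\lambda s_0M$ non-zero entries of $z$. For each such copy $g$, Lemma 8 gives $\|X_g\|_{L_2}\ge\frac1{16}\sqrt{s_0/\lambda}$. Four-wise independence gives $\mathbb EX_g^4\le3(\mathbb EX_g^2)^2$, so Hölder's inequality yields $\mathbb E|X_g|\ge\|X_g\|_{L_2}/\sqrt3$.

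Conditionally on the $\xi_j$, we have $X=\sum_g|X_g|$ with probability at least $2^{-t}$. Since $t\le p$,
$$\|X\|_{L_p}\ge2^{-t/p}\sum_g\mathbb E|X_g|\ge\frac12\cdot\frac t2\cdot\frac{\sqrt{s_0/\lambda}}{16\sqrt3}\ge\frac1{128}\sqrt{\frac{ts}\lambda}.$$
This proves (12).

*Step 5: Completing the basis.* Apply Lemma 9 with its parameter $\delta$ equal to
$$\delta'=\frac{\Gamma}{4\sqrt{\lambda k}\,(1+\Gamma)} .$$
Let $n=|\Omega||\Omega'|$, and let $F$ have columns $\varphi_j/\sqrt n$ and $\psi_l/\sqrt n$. Since $n$ is a power of 4, $F$ is a rational $c$-flat orthogonal matrix. Regard $y$ as a function on $\Omega\times\Omega'$. The bound (11) is unchanged.

Suppose that the instance has small value, and that some combination $f=\Phi z+\sum_lz'_l\psi_l$ of at most $\lambda k$ basis functions satisfies $\|y-f\|_{L_p}\le\Gamma/2$. Taking real parts, we may assume that the coefficients are real. Then $\|z'\|_2\le\|f\|_{L_2}\le1+\Gamma$, and so $\|z'\|_1\le\sqrt{\lambda k}\,(1+\Gamma)$. Averaging over $\Omega'$ does not increase the $L_p$-norm, and it fixes $y$ and $\Phi z$. Therefore
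$$\|y-\Phi z\|_{L_p}\le\frac\Gamma2+\delta'\|z'\|_1\le\frac{3\Gamma}4,$$
which contradicts (12). Every $\lambda k$-term approximation thus has $L_p$-error greater than $\Gamma/2$.

*Step 6: The gap.* For fixed $p,c,\lambda$, the construction takes polynomial time. If $p<\infty$, then $q\le p\le2t$. If $p=\infty$, then $\gamma=1/2$ and $2^t\le2N$. In that case each of
$$s,\quad Q,\quad \Gamma,\quad 1/\Gamma,\quad D_2,\quad r,\quad |\Omega|,\quad |\Omega'|$$
is bounded by an absolute power of $N$, so $\log n=O(t)$. In both cases $q\le C_0t$ for an absolute constant $C_0$.

Choose a rational $\eta$ with $6\sqrt s\le n^{-1/p}\eta\le7\sqrt s$, and put $\kappa=(7\cdot4096\sqrt{C_0})^{-1}$. If the instance has value 1, then $\sigma_k(y)_p\le\eta$ by (11). An algorithm as in the theorem would return a $\lambda k$-term approximation with $L_p$-error at most
$$7\kappa\,c^\gamma\sqrt{qs/\lambda}\le\frac{c^\gamma}{4096}\sqrt{ts/\lambda}\le\frac\Gamma4 .$$
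If the instance has small value, Step 5 shows that no $\lambda k$-term approximation has error even $\Gamma/2$. Running the algorithm up to its time bound and checking its output would therefore distinguish the two cases of Theorem 7. $\square$

## 9 Conclusion

For flat unitary transforms, an efficient defense can return a $k$-sparse reconstruction while losing only a factor $O(\sqrt{\log n})$ in pixel accuracy, or $O(\sqrt p)$ in $\ell_p$-norm. These factors are optimal over the class unless $\mathrm P=\mathrm{NP}$, although exhaustive search loses nothing. Our guarantees concern the reconstructed image, and we have not tested their effect on classification accuracy. It remains open whether the structure of a particular transform, such as the Fourier, cosine or Hadamard transform, allows a constant factor in $\ell_\infty$-norm.
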